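# MIN-MAX BIAS ESTIMATION OF SCALE IN GAUSSIAN REGRESSION OF PROPORTIONAL DIMENSION

Claude

*Autonomous unpublished manuscript*

We study robust estimation of the error scale in a linear model with $n$ observations and $p$ covariates, where $p/n\to\gamma$. The covariates and errors are Gaussian, with unknown parameters. With a given probability $\varepsilon<1/2$, each response is replaced by a draw from an arbitrary distribution that may depend on its covariates. We determine the min-max asymptotic bias, over all estimates, for every $\gamma\ne1-\varepsilon$. If $\gamma<1-\varepsilon$, it is exactly the same as for a univariate sample with known location. If $\gamma>1-\varepsilon$, it is infinite. Thus the location parameters, which cannot be estimated consistently when $\gamma>0$, add no bias until they are as numerous as the good observations. For logarithmic loss the optimum is attained by an estimate that is consistent in the absence of contamination. When the signal-to-noise ratio is bounded and the covariates are well conditioned, the univariate value is attained for every finite $\gamma$. This last conclusion fails if the covariates may also be contaminated.

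*AMS subject classifications.* Primary 62F35; secondary 62J05, 62C20.

*Key words and phrases.* Bias robustness, scale, nuisance parameters, S-estimates, Shorth, proportional asymptotics.

## 1. Introduction.

A scale estimate is computed from residuals, so one expects it to inherit the errors of the fitted location. Martin and Zamar (1993) measured this effect over contamination neighborhoods of a location-scale model. They found that the bias of the median adds to the maximum bias of the Madm. By contrast, the S-estimates of Rousseeuw and Yohai (1984), and the Shorth in particular, have the same maximum bias as if the location were known. This led them to the min-max bias estimate among M-estimates of scale with general location.

Their result concerns one location parameter and an unlimited number of observations. In this paper we ask how many location parameters a scale estimate can absorb before its bias must increase. We work under the following assumptions.

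ASSUMPTION 0. The pairs $(x_i,y_i)\in R^p\times R$, $i\le n$, are independent, with a common distribution $F$ of the form

$$x\sim N(\nu,\Sigma),\qquad y\mid x\ \sim\ (1-\varepsilon)\,N\big(\mu_0+\beta_0'(x-\nu),\,s_0^2\big)+\varepsilon H_x. \tag{1}$$

Here $\varepsilon\in(0,1/2)$ is given. The parameters $\nu$, $\Sigma\succ0$, $\mu_0$, $\beta_0$ and $s_0>0$ are unknown and unrestricted, and $H_x$ is an arbitrary Markov kernel.

ASSUMPTION 1. $p=p_n$ and $p/n\to\gamma\in[0,\infty)$.

Let $\mathscr F_\varepsilon$ be the family (1). We call $F$ *uncontaminated* if (1) holds with $\varepsilon=0$. For $p=0$, $\mathscr F_\varepsilon$ is the Gaussian neighborhood of Martin and Zamar (1993). Estimation of $\beta_0$ under this kind of contamination is studied by Diakonikolas, Gao, Kane, Pensia and Xie (2026).

When $\gamma>0$, $\beta_0$ cannot be estimated consistently even from uncontaminated data, and no fit reproduces the true residuals. S-estimates of scale are consistent when $p/n\to0$ [Smucler (2016)], but they underestimate the scale when $p/n$ is not small [Maronna and Yohai (2010)]. It is therefore natural to expect the min-max bias to grow with $\gamma$.

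We prove that it does not. It equals its known-location value for all $\gamma<1-\varepsilon$, and it is infinite for $\gamma>1-\varepsilon$. The result holds for every $\varepsilon<1/2$, and the minimum is over all estimates. We know of no earlier exact value of the min-max bias of scale for any $\gamma>0$.

The estimate is again of S-type, but it minimizes over a finite list of *population* regression vectors. These vectors are not estimated consistently. We show that the distribution of the residuals about each of them can nevertheless be estimated consistently. We then show that one vector on the list makes the residuals concentrated enough to give the univariate bound, whatever the contamination.

Several ideas come from earlier work. The basic lower bound is the two-point argument of Huber (1964), developed by Donoho and Liu (1988) and He and Simpson (1993). Without contamination, Dicker (2014), Kong and Valiant (2018) and Chen, Liu and Mukherjee (2024) estimate noise levels or signal strengths in high dimension from polynomial moments, without estimating $\beta_0$. Lemma 2 is a recursive form of that idea, and its polynomial inversion of $\Sigma$ follows Kong and Valiant. Related devices are higher order influence functions [Robins, Li, Tchetgen and van der Vaart (2008)] and tree expansions of iterative algorithms [Bayati, Lelarge and Montanari (2015)]. A different line of work describes the errors of given robust regression estimates in proportional dimension, with noise independent of the covariates [El Karoui, Bean, Bickel, Lim and Yu (2013), Donoho and Montanari (2016), Bellec and Shen (2021)]. It does not address the worst-case bias of scale over (1).

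Section 2 defines the maximum bias and states the main theorem. Section 3 gives a preliminary fit, and Section 4 treats residuals about population vectors. Section 5 constructs the optimal estimate. Section 6 considers larger dimensions and leverage points. All proofs are collected in Section 7.

## 2. The min-max bias.

Since $p$ changes with $n$, we define bias through uniform bounds in probability, in the spirit of Theorem 6 of Martin and Zamar (1993). For a sequence of estimates $S_n$, let

$$S^-=\sup\Big\{c\ge0:\sup_{F\in\mathscr F_\varepsilon}P_F(S_n<cs_0)\to0\Big\},\qquad S^+=\inf\Big\{c>0:\sup_{F\in\mathscr F_\varepsilon}P_F(S_n>cs_0)\to0\Big\}.$$

The maximum logarithmic bias is $\overline B=\max\{-\log S^-,\log S^+\}$.

Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, let $\varphi=\varphi_1$, and put $G(t)=\int_{-t}^t\varphi$. The total variation distance between $N(0,1)$ and $N(0,e^{2r})$, $r\ge0$, is

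$$D(r)=\max_{t\ge0}\{G(t)-G(te^{-r})\}.$$

It increases continuously from 0 to 1. Define $\eta\in(0,1)$ and $k=k(\varepsilon)>1$ by

$$\eta=\frac{\varepsilon}{1-\varepsilon},\qquad D(\log k)=\eta. \tag{2}$$

Thus $k$ is the largest ratio of two scales whose univariate neighborhoods, with a common location, intersect.

THEOREM 1. *Suppose that Assumptions 0 and 1 hold.*

(a) *If $\gamma<1-\varepsilon$, there is an estimate with $S^-=k^{-1/2}$ and $S^+=k^{1/2}$. It also satisfies $S_n/s_0\to1$ in probability, uniformly over uncontaminated $F$.*

(b) *Every estimate has $S^+\ge kS^-$, even if it may use $\nu,\Sigma,\mu_0$ and $\beta_0$.*

(c) *If $\gamma>1-\varepsilon$, every estimate has $S^-=0$ or $S^+=\infty$.*

*Consequently,*

$$\min\overline B=\begin{cases}\tfrac12\log k(\varepsilon),&\gamma<1-\varepsilon,\\ \infty,&\gamma>1-\varepsilon.\end{cases}$$

Martin and Zamar also allow separate monotone losses $L_1$ and $L_2$ for underestimation and overestimation. For $\gamma<1-\varepsilon$, Theorem 1 shows that the min-max value is then $\min\max\{L_1(c),L_2(ck)\}$, the minimum being over $1/k\le c\le1$. It is attained by a constant multiple of the estimate in (a), though the multiple is in general not consistent.

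Table 1 compares our value with the best M-estimate for a single location parameter, as reported in Table 2 of Martin and Zamar (1993).

TABLE 1. *Min-max logarithmic bias*

| $\varepsilon$ | 0.05 | 0.10 | 0.20 | 0.30 | 0.40 | 0.45 |
|---|---|---|---|---|---|---|
| All estimates, any $\gamma<1-\varepsilon$ | 0.054 | 0.115 | 0.264 | 0.475 | 0.841 | 1.214 |
| M-estimates, $p=0$ | 0.060 | 0.127 | 0.284 | 0.495 | 0.845 | 1.236 |

## 3. A preliminary S-estimate.

We first need a fit whose error is a bounded multiple of $s_0$. The multiple may be very large. We use the least quantile version of the estimate of Rousseeuw (1984). Write $\langle v,w\rangle_\Sigma=v'\Sigma w$, and let $\|v\|_\Sigma$ be the corresponding norm.

LEMMA 1. *Suppose that Assumptions 0 and 1 hold, and let $\max(\varepsilon,\gamma)<q_0<1-\varepsilon$. Choose an affine function of $x$ that minimizes the $\lceil q_0n\rceil$th smallest absolute residual. Write it as $\hat\mu+\hat\beta'(x-\nu)$, and let $\hat s$ be the minimum. There is a constant $C$ such that, with probability tending to one uniformly over $\mathscr F_\varepsilon$,*

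$$s_0/C\le\hat s\le Cs_0,\qquad |\hat\mu-\mu_0|+\|\hat\beta-\beta_0\|_\Sigma\le Cs_0.$$

The replacement breakdown bound for regression equivariant estimates [Rousseeuw and Leroy (1987)] corresponds to the smaller range $\gamma<1-2\varepsilon$. There is no conflict, because an outlier in (1) cannot depend on the other observations.

Lemma 1 will let us standardize the problem. Let $\mathscr F_\varepsilon(C)$ consist of the distributions (1), in all dimensions, that satisfy

$$C^{-1}I\preceq\Sigma\preceq CI,\qquad C^{-1}\le s_0\le C,\qquad \max\{\|\nu\|,|\mu_0|,\|\beta_0\|_\Sigma\}\le C.$$

In Sections 4 and 5, $C$ is fixed and $m$ independent observations are available from some $F\in\mathscr F_\varepsilon(C)$.

## 4. Residuals about a population vector.

Let $v=v(F)\in R^p$ be a functional on $\mathscr F_\varepsilon(C)$. Call it *accessible* if it is bounded in norm and has the following property. For all $\delta>0$ and $\Lambda<\infty$, there are constants $K,m_0$ and statistics $\tilde v$ such that

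$$\|E_F\tilde v-v(F)\|\le\delta,\qquad \operatorname{Cov}_F(\tilde v)\preceq (K/m)I \tag{3}$$

for all $F\in\mathscr F_\varepsilon(C)$, whenever $m\ge m_0$ and $p\le\Lambda m$.

The total variance in (3) may be as large as $K\Lambda$, so $\tilde v$ need not be close to $v$. The zero vector is accessible. So are linear combinations and uniform limits of accessible functionals.

For a bounded function $\psi$, define

$$g_\psi(v)=\Sigma^{-1}E_F[\psi(y-v'x)(x-\nu)].$$

This is the direction of one population step toward the regression M-estimate with score function $\psi$.

LEMMA 2. *Let $v$ be accessible, and let $\psi$ be bounded and Lipschitz.*

(a) *The functional $g_\psi(v)$ is accessible.*

(b) *For all $\delta>0$ and $\Lambda<\infty$, there is a statistic that lies within $\delta$ of $E_F\psi(y-v'x)$ with probability tending to one as $m\to\infty$. The convergence is uniform over $F\in\mathscr F_\varepsilon(C)$ with $p\le\Lambda m$.*

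So we may take any fixed number of population steps and still estimate the distribution of the resulting residuals.

## 5. Bias robust estimates.

The contamination can stop these steps at a point other than $\beta_0$. We show that it can do so only by placing mass near the center of the residual distribution, and that this mass makes up for the error in location. The comparison rests on the next lemma.

Put $T(r)=2r/(1-e^{-2r})$, with $T(0)=1$. The maximum defining $D(r)$ is attained at $t=T(r)^{1/2}$.

LEMMA 3. (a) $0<D'(r)<1/2$ *for $r>0$, and* $k>(1+\eta)/(1-\eta)$.

(b) *There is $\eta_1\in(\eta,1)$ with the following property. If $0\le\rho\le\eta_1$ and $\ell=-\frac12\log(1-\rho^2)$, then $\ell<\log k$, and $t=T(\log k-\ell)^{1/2}$ satisfies*

$$4\rho^2\{\varphi(0)-\varphi(t)\}^2\ \ge\ \eta\{\eta-D(\log k-\ell)\}. \tag{4}$$

*Stationary vectors.* Let $h>0$, and let $M$ be a multiple of $h$. Let $\Psi$ be the finite set of continuous functions that take values in $\{-1,0,1\}$ on the grid $h\mathbb Z\cap[-M,M]$, are linear between grid points, and are constant beyond $\pm M$.

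For $v\in R^p$, put

$$\theta=\|\beta_0-v\|_\Sigma,\qquad \tau=(s_0^2+\theta^2)^{1/2},\qquad \rho=\theta/\tau,\qquad z=y-v'x-(\mu_0-v'\nu).$$

For a good observation, $z\sim N(0,\tau^2)$. Given $c>0$, call $v$ *stationary* if $\theta\le C$ and $\langle\beta_0-v,g_\psi(v)\rangle_\Sigma<c$ for all $\psi\in\Psi$.

LEMMA 4. *Let $0<\delta<\eta_1-\eta$ and $c=\delta^2/(8C)$. If $h$ is small enough and $M$ is large enough, depending only on $\varepsilon,C$ and $\delta$, then the following statements hold for all $F\in\mathscr F_\varepsilon(C)$ and all stationary $v$.*

(a) $\rho\le\eta+\delta$. *If $F$ is uncontaminated, then $\rho\le\delta$.*

(b) *For some $t$ with $1\le t/s_0\le kT(\log k)^{1/2}$,*

$$P_F(|z|\le t)\ \ge\ \varepsilon+(1-\varepsilon)G\Big(\frac{t}{ks_0}\Big)-\delta.$$

The first two terms on the right give the largest probability that an interval of length $2t$ can have when the true scale is $ks_0$. So the residuals about a stationary vector rule out all scales appreciably larger than $ks_0$.

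Let $\mathscr V$ be the finite list of functionals obtained from $v=0$ by at most $C^2/c^2$ steps of the form

$$v\longmapsto v+c\,g_\psi(v),\qquad\psi\in\Psi,$$

with all choices of $\psi$ allowed at each step. By Lemma 2, every member of $\mathscr V$ is accessible.

For each $F$, some member is stationary, by the argument used for the perceptron [Novikoff (1962)]. Indeed, the Cauchy–Schwarz inequality gives $\|g_\psi(v)\|_\Sigma\le1$. If $\theta\le C$ and $v$ is not stationary, a suitable step therefore lowers $\theta^2$ by at least $2c^2-c^2=c^2$. Initially $\theta^2\le C^2$, so this can happen at most $C^2/c^2$ times in succession.

*The estimate.* Consider the nonzero, nonnegative functions $\chi\in\Psi$ of bounded support. Let $w(\chi)$ be half the length of the shortest interval containing the support. For $v\in\mathscr V$, let $\hat e(v,\chi)$ be the estimate of $E_F\chi(y-v'x)$ given by Lemma 2(b) with accuracy $\delta$. Put

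$$Q(t)=\max\{\hat e(v,\chi)-\delta:\ v\in\mathscr V,\ w(\chi)\le t\},$$

the maximum of the empty set being zero.

As $q\to0$, we have $G^{-1}(q/(1-\varepsilon))/G^{-1}(q)\to1+\eta$. By Lemma 3(a) we can therefore fix $q\in(0,1-\varepsilon)$ such that

$$(1-\eta^2)^{-1/2}\,\frac{G^{-1}(q/(1-\varepsilon))}{G^{-1}(q)}<k^{1/2}. \tag{5}$$

Define

$$U=\inf\{\sigma>0:\ Q(t)>\varepsilon+(1-\varepsilon)G(t/\sigma)\text{ for some }t>0\},\qquad V=\frac{\inf\{t>0:Q(t)\ge q\}}{G^{-1}(q)},$$

and

$$S=\max\{V,\ k^{-1/2}U\}. \tag{6}$$

If (6) is not finite and positive, set $S=1$. The statistic $V$ is a Shorth with coverage $q$, minimized over $\mathscr V$. It is nearly consistent, and it resists outliers. The statistic $U$ is an upper confidence bound for $s_0$, and it protects against inliers.

THEOREM 2. *Let $C,\Lambda<\infty$ and $\xi>0$. The constants $\delta,h,M$ can be chosen so that, with probability tending to one as $m\to\infty$, uniformly over $F\in\mathscr F_\varepsilon(C)$ with $p\le\Lambda m$,*

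$$k^{-1/2}\le S/s_0\le k^{1/2}+\xi,$$

*and also $1\le S/s_0\le1+\xi$ if $F$ is uncontaminated.*

## 6. Larger dimensions and leverage points.

Theorem 2 allows any fixed ratio $p/m$. The condition $\gamma<1-\varepsilon$ is needed only for the preliminary fit, and prior bounds can take its place.

THEOREM 3. *Suppose that Assumptions 0 and 1 hold, and let $R\ge1$ be given. Restrict $\mathscr F_\varepsilon$ by $R^{-1}I\preceq\Sigma\preceq RI$ and $\|\beta_0\|_\Sigma\le Rs_0$. Then the conclusions of Theorem 1(a) and (b) hold for every finite $\gamma$.*

It matters here that the covariates are not contaminated.

THEOREM 4. *Suppose that Assumption 1 holds, and let $R\ge1$. Replace $\mathscr F_\varepsilon$ by the family of all mixtures $(1-\varepsilon)F_0+\varepsilon F_1$, where $F_1$ is arbitrary on $R^{p+1}$ and $F_0$ is uncontaminated with $\nu=0$, $\Sigma=I$ and $\|\beta_0\|\le Rs_0$. For every $k_1<k(1+R^2)^{1/2}$ there is a finite $\gamma_0$ such that, if $\gamma>\gamma_0$, every estimate has $S^+\ge k_1S^-$.*

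REMARK. We do not know whether Theorem 1(a) survives leverage points when $\gamma$ is small. Nor do we treat the boundary $\gamma=1-\varepsilon$ or non-Gaussian covariates. The construction identifies the limiting bias but gives no rate of convergence. Its constants are very large, and it is not offered as a practical procedure.

## 7. Proofs of lemmas and theorems.

We represent (1) by independent indicators that mark each observation as good or contaminated. The indicators are independent of the covariates. Thus $F=(1-\varepsilon)F_0+\varepsilon F_1$, where $x\sim N(\nu,\Sigma)$ under both $F_0$ and $F_1$.

We use two standard facts. First, the singular values of an $n\times p$ standard Gaussian matrix, $p\le n$, lie in $[\sqrt n-\sqrt p-t,\sqrt n+\sqrt p+t]$ with probability at least $1-2e^{-t^2/2}$ [Davidson and Szarek (2001)]. Second, a subset of a $d$-dimensional ball of radius $r$ has a $c$-net of size at most $(3r/c)^d$ when $c\le r$.

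PROOF OF LEMMA 1. Put $N=\lceil q_0n\rceil$. Since $q_0<1-\varepsilon$, the residuals about the true location show that $\hat s\le Cs_0$ with probability tending to one. Let

$$z_i=\Big(1,\ \Sigma^{-1/2}(x_i-\nu),\ \frac{y_i-\mu_0-\beta_0'(x_i-\nu)}{s_0}\Big)\in R^{p+2}.$$

The residuals of the fit are $\hat a'z_i$, where $\hat a=(\mu_0-\hat\mu,\ \Sigma^{1/2}(\beta_0-\hat\beta),\ s_0)$. It suffices to find $c>0$ such that, with probability tending to one,

$$\text{no unit vector } a \text{ satisfies } |a'z_i|\le c \text{ for } N \text{ indices } i. \tag{7}$$

Indeed, (7) gives $c\|\hat a\|\le\hat s$, which together with $\hat s\le Cs_0$ proves the lemma.

Choose $\kappa>0$ with $q_0\ge\max(\varepsilon,\gamma)+4\kappa$. For large $n$ we have $p\le(\gamma+\kappa)n$ and $p+2\le n$. Let $X$ be the standard Gaussian matrix with rows $\Sigma^{-1/2}(x_i-\nu)$. With probability tending to one, at most $(\varepsilon+\kappa)n$ observations are contaminated, $\|X\|\le3\sqrt n$, and the matrix of good rows $z_i$ has norm at most $4\sqrt n$.

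We first show that for some $c_0\in(0,1)$, with probability tending to one,

$$X_JX_J'\succeq c_0^2nI\quad\text{for every set of rows } J \text{ with } 1\le|J|\le p-\kappa n. \tag{8}$$

If (8) fails and $\|X\|\le3\sqrt n$, then some point $b$ of a fixed $c_0$-net of the unit sphere in $R^J$ has $\|X_J'b\|\le4c_0\sqrt n$. For fixed $b$, the variable $\|X_J'b\|^2$ is $\chi_p^2$, and $E\exp(-\chi_p^2/2c_0^2)\le c_0^p$. So the probability for one $b$ is at most $e^{8n}c_0^p$. Summing over $J$ and the net gives at most $(6e^8c_0^\kappa)^n$, which tends to zero for small $c_0$.

Now condition on the indicators and on the contaminated observations. Assume that there are at most $(\varepsilon+\kappa)n$ of these, and that (8) holds for all sets of contaminated rows. Fix $N$ indices, of which $j$ are contaminated, and let $I$ be the set of the other $N-j$. Put

$$j_1=(\min(j,p)-\lceil\kappa n\rceil)_+,$$

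and select $j_1$ of the $j$ contaminated indices. Their rows $z_i$ form a matrix $Z$ with $ZZ'\succeq c_0^2nI$, by (8).

Let $c\le\min(c_0,1/4)$. A unit vector $a$ with $|a'z_i|\le c$ on these rows has a projection of length at most $c/c_0$ on the row space of $Z$. All such vectors are therefore within $2c$ of a set of at most

$$(3/c_0)^{j_1}(3/c)^{p+2-j_1}$$

points, each of norm at least $1/2$. This set does not depend on the good observations. If also $|a'z_i|\le c$ on $I$, and the norm bound for the good rows holds, then the corresponding point $b$ satisfies $\sum_I(b'z_i)^2\le81c^2n$.

For a good observation, $b'z_i\sim N(b_0,\sigma^2)$ with $b_0^2+\sigma^2\ge1/4$. Writing $\omega^2=c^2+\sigma^2$,

$$E\exp\{-(b'z_i)^2/2c^2\}=(c/\omega)\exp(-b_0^2/2\omega^2)\le c\min(1/\sigma,1/|b_0|)\le3c.$$

Hence the probability for one $b$ is at most $e^{41n}(3c)^{N-j}$. The total exponent of $c$ is

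$$N-j-(p+2-j_1)\ \ge\ N-\max(j,p)-\kappa n-3\ \ge\ \kappa n$$

for large $n$. Summing over the points $b$ and the at most $2^n$ index sets gives at most $(18e^{41}c^\kappa/c_0)^n$. This tends to zero for small $c$, which proves (7). □

PROOF OF LEMMA 2. The letter $K$ denotes constants that do not depend on $F$, $p$ or $m$. On $\mathscr F_\varepsilon(C)$, each $L^r$ norm of $w'x$ is at most $K\sqrt r\,\|w\|$, and

$$\|E[W(x-\nu)]\|\le C^{1/2}(EW^2)^{1/2} \tag{9}$$

for every square integrable random variable $W$.

*Step 1: monomials.* Fix a bounded measurable function $f$ and an integer $d\ge0$. Divide the sample into $d+2$ blocks of size $m_1=\lfloor m/(d+2)\rfloor$. From the first $d$ blocks compute independent copies $\tilde v_1,\dots,\tilde v_d$ of a statistic satisfying (3), with $\delta\le1$ and with $2(d+2)\Lambda$ in place of $\Lambda$. Let $\bar v$ be their common mean. Then

$$E\|\tilde v_j\|^2\le\|\bar v\|^2+Kp/m_1\le K. \tag{10}$$

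Let $(x_i,y_i)$ be the next block, and let $x_i^*$ be the covariates of the last block. Put

$$\tilde w=\frac1{m_1}\sum_{i=1}^{m_1}f(y_i)(x_i-x_i^*)\prod_{j=1}^d\tilde v_j'x_i.$$

By independence, $E\tilde w=E[f(y)(\bar v'x)^d(x-\nu)]$.

Fix a unit vector $e$. Given the $\tilde v_j$, the mean of $e'\tilde w$ is $A(\tilde v_1,\dots,\tilde v_d)$, where

$$A(v_1,\dots,v_d)=E\Big[f(y)\,e'(x-\nu)\prod_jv_j'x\Big].$$

By Hölder's inequality, this multilinear form satisfies $|A(v_1,\dots,v_d)|\le K\prod\|v_j\|$. Likewise, the conditional variance of $e'\tilde w$ is at most $Km_1^{-1}\prod\|\tilde v_j\|^2$. By (10), its expectation is at most $K/m$.

For the variance of the conditional mean, write

$$A(\tilde v_1,\dots,\tilde v_d)-A(\bar v,\dots,\bar v)=\sum_{j=1}^dA(\bar v,\dots,\bar v,\ \tilde v_j-\bar v,\ \tilde v_{j+1},\dots,\tilde v_d).$$

Given $\tilde v_{j+1},\dots,\tilde v_d$, the $j$th term has the form $b'(\tilde v_j-\bar v)$ with $\|b\|\le K\prod_{l>j}\|\tilde v_l\|$. By (3) and (10), its second moment is at most $K/m$. Hence $\operatorname{Cov}(\tilde w)\preceq(K/m)I$.

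If the factor $x_i-x_i^*$ is omitted, the same argument gives an unbiased estimate of $E[f(y)(\bar v'x)^d]$ with variance at most $K/m$. Monomials of lower degree can be estimated from the same blocks, and so with the same $\bar v$.

*Step 2: approximation.* Convolving $\psi$ with a Fejér kernel gives functions $\psi_\Omega$ of exponential type $\Omega$ that converge uniformly to $\psi$ as $\Omega\to\infty$. Bernstein's inequality [Boas (1954)] gives $\|\psi_\Omega^{(j)}\|_\infty\le\Omega^j\|\psi\|_\infty$. Therefore

$$\Big|\psi_\Omega(y-\bar v'x)-\sum_{j=0}^d\frac{\psi_\Omega^{(j)}(y)}{j!}(-\bar v'x)^j\Big|\le\|\psi\|_\infty\frac{|\Omega\,\bar v'x|^{d+1}}{(d+1)!}.$$

The $L^2$ norm of the right side tends to zero as $d\to\infty$, uniformly over $F$ and over $\|\bar v\|\le1+\sup_F\|v(F)\|$. Also, since $\psi$ is Lipschitz, $\psi(y-\bar v'x)-\psi(y-v'x)$ has $L^2$ norm at most $K\|\bar v-v\|$.

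Choose first $\Omega$, then $d$, and then the statistic in (3). Step 1 and Chebyshev's inequality prove (b). Step 1 and (9) show that $E[\psi(y-v'x)(x-\nu)]$ is accessible.

*Step 3: inversion of $\Sigma$.* If $w$ is accessible, so is $\Sigma w=E[(w'x)(x-\nu)]$, by Step 1 with $f=1$ and $d=1$. The series

$$\Sigma^{-1}w=C^{-1}\sum_{j\ge0}(I-\Sigma/C)^jw$$

converges uniformly on $\mathscr F_\varepsilon(C)$. So $\Sigma^{-1}w$ is accessible, and (a) follows. □

PROOF OF LEMMA 3. We have $T(r)=r+r\coth r=re^r/\sinh r$. This function is increasing, and $T(r)\ge\max(1+r,2r)$. Differentiating the maximum that defines $D$ gives

$$D'(r)=2t\varphi(t),\qquad t=T(r)^{1/2}.$$

Since $t\ge1$, $D'$ is decreasing and at most $2\varphi(1)<1/2$. Moreover,

$$\frac{d}{dr}\log\big\{D'(r)\cosh^2(r/2)\big\}=\frac1{2r}\Big(1-\frac r{\sinh r}\Big)^2>0.$$

So the ratio of $D'(r)$ to the derivative of $\tanh(r/2)$ is strictly increasing. The difference $D(r)-\tanh(r/2)$ vanishes at $0$ and at $\infty$. It must therefore first decrease and then increase, and it is negative in between. Taking $r=\log k$ gives $\eta<(k-1)/(k+1)$, which proves (a).

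For (b), let $\lambda=-\log(1-\eta^2)$ and $r=\log k-\lambda/2$. By (a) and the concavity of the logarithm,

$$r>\lambda/2+2\log(1+\eta)\ge\lambda/2+2\eta\log2.$$

We claim that

$$T(r)^3>2\pi\lambda^2/\eta^2. \tag{11}$$

We use the inequality $(a+b)^3\ge27a^2b/4$ for $a,b\ge0$. If $\eta\ge0.7$, then

$$T(r)^3\ge(\lambda+4\eta\log2)^3\ge27(\log2)\eta\lambda^2>6.4\,\lambda^2/\eta^2.$$

If $\eta\le0.7$, then $\lambda\le1.375\eta^2$, because $\lambda/\eta^2$ increases with $\eta$. In this case

$$T(r)^3\ge(1+r)^3\ge27(\log2)^2\eta^2>12.9\,\eta^2,$$

whereas $2\pi\lambda^2/\eta^2<11.9\,\eta^2$. This proves (11).

Since $T(\lambda/2)=\lambda/\eta^2$, (11) says that

$$\varphi(0)\,T(\log k-\ell)^{3/2}>\eta\,T(\ell) \tag{12}$$

at $\ell=\lambda/2$. By monotonicity and continuity, (12) holds on $[0,\ell_1]$ for some $\ell_1\in(\lambda/2,\log k)$. Put $\eta_1=(1-e^{-2\ell_1})^{1/2}$.

For $\rho\le\eta_1$ we have $\ell\le\ell_1$ and $\rho^2=2\ell/T(\ell)$. Also

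$$4\{\varphi(0)-\varphi(t)\}^2=16\varphi(0)\varphi(t)\sinh^2(t^2/4)\ge\varphi(0)t^4\varphi(t).$$

By (12), the left side of (4) is thus at least $2\eta\ell t\varphi(t)=\eta\ell D'(\log k-\ell)$. Since $D'$ is decreasing, this is at least $\eta\{D(\log k)-D(\log k-\ell)\}$. □

PROOF OF LEMMA 4. Write $a=\mu_0-v'\nu$. Since $\theta\le C$, $|a|$ is bounded by a constant depending only on $C$. When $\theta>0$, let $u=(\beta_0-v)'(x-\nu)/\theta$. This variable is standard normal under both $F_0$ and $F_1$, and

$$\langle\beta_0-v,g_\psi(v)\rangle_\Sigma=\theta\,E_F[\psi(a+z)u]. \tag{13}$$

Under $F_0$ we have $E(u\mid z)=\rho z/\tau$. So, for $0<t\le\infty$,

$$E_{F_0}\big[u\operatorname{sign}(z)1\{|z|\le t\}\big]=2\rho\{\varphi(0)-\varphi(t/\tau)\}. \tag{14}$$

Suppose that $t=\infty$, or that $t$ is in the range stated in (b). If $M$ is large, there is $\psi_t\in\Psi$ such that $\psi_t(a+z)$ vanishes for $|z|>t$ and equals $\operatorname{sign}(z)1\{|z|\le t\}$ outside a set of length at most $6h$. To obtain it, assign the value $\operatorname{sign}(z)$ at grid points with $|z|\le t-h$, and zero at the others.

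The density of $z$ under $F_0$ is at most $C\varphi(0)$. By the Cauchy–Schwarz inequality, for small $h$ the number $E_{F_0}[\psi_t(a+z)u]$ is within $\delta/4$ of (14).

(a) Suppose that $\rho>\eta+\delta$. Then $\theta\ge\delta s_0\ge\delta/C$. Since $E_{F_1}|u|=2\varphi(0)$,

$$E_F[\psi_\infty(a+z)u]\ge2\varphi(0)(1-\varepsilon)(\rho-\eta)-\delta/4\ge\delta/8.$$

By (13), $v$ is not stationary. If $F$ is uncontaminated, the same argument applies with $\varepsilon$ and $\eta$ replaced by zero.

(b) By (a), $\rho\le\eta_1$. Put $\ell=\log(\tau/s_0)=-\frac12\log(1-\rho^2)$ and $t=\tau T(\log k-\ell)^{1/2}$. By Lemma 3(b), $t$ lies in the stated range, and

$$G(t/\tau)-G(t/(ks_0))=D(\log k-\ell).$$

Let

$$A=P_{F_1}(|z|\le t),\qquad A_0=1-D(\log k-\ell)/\eta\in[0,1].$$

We have $P_F(|z|\le t)=(1-\varepsilon)G(t/\tau)+\varepsilon A$. So, if (b) fails at this $t$, then

$$A<A_0-\delta/\varepsilon. \tag{15}$$

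In particular $\eta A_0>\delta$. Lemma 3(a) gives $\eta A_0\le\ell/2$. Hence $\ell>2\delta$, and $\theta^2=s_0^2(e^{2\ell}-1)>4\delta/C^2$.

By (4), the quantity (14) is at least $\eta\sqrt{A_0}$. By the Cauchy–Schwarz inequality, $|E_{F_1}[\psi_t(a+z)u]|\le\sqrt A$. Using $(1-\varepsilon)\eta=\varepsilon$ and (15),

$$E_F[\psi_t(a+z)u]\ge\varepsilon\big(\sqrt{A_0}-\sqrt A\big)-\frac\delta4\ge\frac\varepsilon2(A_0-A)-\frac\delta4\ge\frac\delta4.$$

So (13) is at least $\delta^{3/2}/(2C)\ge c$, which contradicts stationarity. □

PROOF OF THEOREM 2. Choose $t_1$ such that

$$G(t_1)>\varepsilon+(1-\varepsilon)G(t_1/\sqrt k). \tag{16}$$

This is possible because $\{1-G(t)\}/\{1-G(t/\sqrt k)\}\to0$ as $t\to\infty$. All the half-lengths used below are at most $t_0s_0$, for a constant $t_0$ depending only on $\varepsilon$.

Given a small $\delta$, take $h\le\delta$ and $M$ as in Lemma 4. Increase $M$, if necessary, so that $M>|\mu_0-v'\nu|+t_0C+3h$ whenever $\theta\le C$. By Lemma 2(b), with probability tending to one, all the finitely many $\hat e(v,\chi)$ are within $\delta$ of their targets. We argue on this event. The symbol $o(1)$ refers to $\delta\to0$ and is uniform over $\mathscr F_\varepsilon(C)$.

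For every $v$, the residual $y-v'x$ is normal under $F_0$, with standard deviation at least $s_0$. Hence, for all $t>0$,

$$Q(t)\le\varepsilon+(1-\varepsilon)G(t/s_0),\qquad\text{and}\quad Q(t)\le G(t/s_0)\ \text{ if } F \text{ is uncontaminated}. \tag{17}$$

Now let $v\in\mathscr V$ be stationary, and let $0<t\le t_0s_0$. There is a nonnegative $\chi\in\Psi$ with $w(\chi)\le t+2h$ such that $\chi(y-v'x)\ge1\{|z|\le t\}$. Thus

$$Q(t+2h)\ge P_F(|z|\le t)-2\delta. \tag{18}$$

By (17), $U\ge s_0$. By (18) and Lemma 4(b),

$$Q(t+2h)\ge\varepsilon+(1-\varepsilon)G(t/(ks_0))-3\delta,$$

where $t/s_0$ lies in a fixed compact subset of $(0,\infty)$. Hence $U\le(k+o(1))s_0$.

Next, $P_F(|z|\le t)\ge(1-\varepsilon)G(t/\tau)$, and Lemma 4(a) gives $\tau\le(1+o(1))(1-\eta^2)^{-1/2}s_0$. Apply (18) with $t=\tau G^{-1}((q+2\delta)/(1-\varepsilon))$. By (5), $V\le k^{1/2}s_0$ for small $\delta$. These bounds on $U$ and $V$ give

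$$k^{-1/2}\le S/s_0\le k^{1/2}+o(1).$$

Finally, let $F$ be uncontaminated. Then $P_F(|z|\le t)=G(t/\tau)$, and Lemma 4(a) gives $\tau=(1+o(1))s_0$. By (17) and (18), $s_0\le V\le(1+o(1))s_0$. By (16) and (18) with $t=t_1s_0$, we have $U\le k^{1/2}s_0$ for small $\delta$. So $S=V$, and the theorem follows. □

The lower bounds use the following observation. Let $\Pi_n$ and $\Pi_n^*$ be mixtures of sampling distributions with $s_0=1$ and $s_0=k_1$, respectively. Suppose that events whose $\Pi_n^*$-probability tends to zero also have $\Pi_n$-probability tending to zero. Then

$$S^+\ge k_1S^-. \tag{19}$$

Indeed, if $0\le c<S^-$ and $c'>S^+$, then $\Pi_n(ck_1\le S_n\le c')\to1$.

PROOF OF THEOREM 1. (b) By (2), $(1-\varepsilon)\max(\varphi,\varphi_k)$ is a probability density. Let $y$ have this density, independently of $x\sim N(0,I)$. This distribution satisfies (1) with $\mu_0=0$ and $\beta_0=0$, both for $s_0=1$ and for $s_0=k$. Apply (19).

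(c) Fix any $k_1>1$. Take $\nu=0$, $\Sigma=I$ and $\mu_0=0$, let $H_x$ be the point mass at zero, and draw $\beta_0$ from $N(0,\omega^2I)$. Since $\gamma>1-\varepsilon$, with probability tending to one there are at most $p$ good observations. Their covariate matrix $X$ then has full row rank almost surely.

Given the covariates and the indicators, the good responses are $N(0,\omega^2XX'+s_0^2I)$, and the other responses are zero. As $\omega\to\infty$, the total variation distance between these distributions for $s_0=1$ and $s_0=k_1$ tends to zero. By dominated convergence, we can choose $\omega=\omega_n$ so that the distance between the two mixtures tends to zero. Thus (19) holds for every $k_1$, which proves (c).

(a) Choose $\kappa>0$ with $\gamma/(1-\kappa)<1-\varepsilon$. From the first $\lfloor(1-\kappa)n\rfloor$ observations compute the fit of Lemma 1, together with the mean $\bar x$ and the covariance matrix $\hat\Sigma$ of the covariates. By the singular value bounds, with probability tending to one the eigenvalues of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ lie in a fixed compact subset of $(0,\infty)$. Also $\|\Sigma^{-1/2}(\bar x-\nu)\|^2\le2$ with probability tending to one.

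Transform the remaining $m\ge\kappa n$ observations by

$$x\mapsto\hat\Sigma^{-1/2}(x-\bar x),\qquad y\mapsto\{y-\hat\mu-\hat\beta'(x-\nu)\}/\hat s.$$

The second map subtracts the fitted affine function, so it does not require knowledge of $\nu$. Given the first part of the sample, the transformed observations are independent and follow (1) with scale $s_0/\hat s$. They are uncontaminated if $F$ is. By Lemma 1, their distribution belongs to $\mathscr F_\varepsilon(C)$, for a fixed $C$, with probability tending to one uniformly.

Apply Theorem 2 with $\Lambda=1/\kappa$ and $\xi=1/j$, and multiply the result by $\hat s$. This gives estimates $S_n^{(j)}$. Choose integers $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the bounds of Theorem 2 fail for $S_n^{(j)}/s_0$ with probability at most $1/j$, uniformly over $\mathscr F_\varepsilon$. Put $S_n=S_n^{(j)}$ for $n_j\le n<n_{j+1}$.

This sequence is uniformly consistent over uncontaminated $F$, and it has $S^-\ge k^{-1/2}$ and $S^+\le k^{1/2}$. By (b), both inequalities are equalities. □

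PROOF OF THEOREM 3. The distribution used for Theorem 1(b) belongs to the restricted family, so the lower bound holds.

The marginal distribution of $y$ is an $\varepsilon$-contamination of $N(\mu_0,s_0^2+\|\beta_0\|_\Sigma^2)$. The standard deviation of this normal distribution lies between $s_0$ and $(1+R^2)^{1/2}s_0$. Apply Lemma 1 with $p=0$ to the first half of the responses, obtaining $\hat\mu$ and $\hat s$. The mean $\bar x$ of the first half of the covariates satisfies $\|\bar x-\nu\|^2\le R(2\gamma+1)$ with probability tending to one.

Transform the second half of the sample by $x\mapsto x-\bar x$ and $y\mapsto(y-\hat\mu)/\hat s$. With probability tending to one, the resulting distribution belongs to a fixed $\mathscr F_\varepsilon(C)$. Conclude as in Theorem 1(a), with $\Lambda=2\gamma+1$. □

PROOF OF THEOREM 4. We hide the regression in a random direction by matching a conditional moment, as in Diakonikolas, Kong and Stewart (2019). We then apply the second moment method [Ingster and Suslina (2003)].

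Let $\tau=(1+R^2)^{1/2}$. We may assume that $\tau<k_1<k\tau$. Then $\int\max(\varphi_\tau,\varphi_{k_1})<1+\eta$, so for some $a>0$ the function

$$f=(1-\varepsilon)\max\{(1+a)\varphi_\tau,\ \varphi_{k_1}\}$$

is a probability density. Under $F^*$, let $x\sim N(0,I)$ and $y\sim f$ be independent. Then $F^*$ belongs to the family with $s_0=k_1$ and $\beta_0=0$.

Put

$$b=f-(1-\varepsilon)\varphi_\tau,\qquad \zeta(y)=-\frac{(1-\varepsilon)Ry\,\varphi_\tau(y)}{\tau^2b(y)}.$$

The function $b$ is positive and has integral $\varepsilon$. The function $\zeta$ is bounded, because $b\ge(1-\varepsilon)\max\{a\varphi_\tau,\ \varphi_{k_1}-\varphi_\tau\}$.

For a unit vector $w$, define $F_w$ as follows. The pair $(u,y)$, where $u=w'x$, has density

$$(1-\varepsilon)\varphi(u)\varphi(y-Ru)+b(y)\varphi(u-\zeta(y)).$$

The component of $x$ orthogonal to $w$ is standard normal and independent of $(u,y)$. Then $F_w$ belongs to the family with $s_0=1$ and $\beta_0=Rw$. Under $F_w$, $y$ has density $f$ and $E(u\mid y)=0$.

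The likelihood ratio $L_w=dF_w/dF^*$ is square integrable under $F^*$. For the second term of the density, this holds because $\zeta$ is bounded and $b\le f$. For the first term, it holds because $f\ge(1-\varepsilon)\varphi_{k_1}$ and $2k_1^2>1+2R^2$. Let $W=E_{F^*}(L_w-1)^2$, which does not depend on $p$ or $w$.

Expand $L_w-1$ in Hermite polynomials of $u$, with coefficients depending on $y$. The terms of degrees 0 and 1 vanish, so

$$0\le E_{F^*}L_{w_1}L_{w_2}\le1+W(w_1'w_2)^2.$$

Let $\Pi_n$ be the mixture of the $F_w^n$ over uniform $w$, and let $\Pi_n^*=(F^*)^n$. For independent uniform $w_1,w_2$, the even moments of $w_1'w_2$ are at most those of $N(0,1/p)$. Hence, when $2nW<p$,

$$E_{\Pi_n^*}\Big(\frac{d\Pi_n}{d\Pi_n^*}\Big)^2\le E\exp\{nW(w_1'w_2)^2\}\le(1-2nW/p)^{-1/2}.$$

This stays bounded if $\gamma>\gamma_0=2W$. By the Cauchy–Schwarz inequality, (19) applies. □
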